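# Exactly Predictable, Therefore Class-Based: Which Languages Are Both a Concept Mixture and a Softmax?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability analyses of next-token prediction equate two formulas for the next-token distribution: a mixture over $\ell$ configurations of latent concepts, and a softmax of width $d$. We determine which languages satisfy this equation. The representation space always splits as $U\oplus U^\perp$, where the hidden states take boundedly many values on $U^\perp$ and the unembeddings take at most $\binom{\ell+d-1}{d}$ values on $U$. Neither bound depends on the vocabulary or on the number of contexts. The second is attained, and the first has the optimal order $d^{\ell-1}$ for fixed $\ell$. This result: 1) shows that the language is class-based, and so always has an exactly invertible latent model of bounded size, 2) produces steering directions that sort the vocabulary into at most $\ell$ levels, and 3) gives sharp limits on the vocabulary. In matrix terms, a positive matrix of bounded rank whose entrywise logarithm has bounded rank is a bounded grid of rank-one blocks.

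## 1 Introduction

The representations of large language models appear to encode concepts linearly, and latent variable models have been proposed to explain why (Park et al., 2023; Jiang et al., 2024). In the model of Liu et al. (2025), discrete concepts generate a context and its next token through a map that need not be invertible. Those authors equate the resulting mixture with the softmax of a perfectly trained network (their Eq. 4). They then write the representation as a linear function of the log-posterior plus a remainder, which they control with further conditions. Liu et al. (2026) base a concept extraction method on the same equation.

The equation is introduced as an idealization of training, but it also restricts the language. One side says that the matrix $p(y\mid x)$ has low rank, and the other says that its logarithm does. Work on the softmax bottleneck shows that the two demands can conflict (Yang et al., 2018; Ganea et al., 2019). Nagaoka (2017) classifies the case where a whole mixture family equals a whole exponential family. A language, however, is an arbitrary subset of the intersection of two such families, and may be finite. Appendix A discusses further related work.

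*Which languages are exactly both a finite mixture of concepts and a softmax of limited width?*

The answer is the class-based languages. Contexts and tokens each fall into boundedly many classes, and a context is independent of its next token given the two classes. Neither formula alone implies anything like this. For distinct positive $s$ and distinct positive $t$, the matrix $1+st$ has rank two and $e^{st}$ has a logarithm of rank one, yet neither has a singular $2\times2$ submatrix.

**Contributions.** Sec. 2 fixes the model, and Sec. 3 states the splitting theorem. Sec. 4 derives the classification and its consequences for invertibility and linear representations. Sec. 5 gives limits on the vocabulary and on the number of distinct predictions. Sec. 6 constructs languages that attain these limits. The proofs are in Appendices C and D.

## 2 Setup: One Language, Two Formulas

Let $\mathcal X$ be a finite or countable set of contexts, each of positive probability, and let $\mathcal Y$ be a vocabulary of size $V$. The latent concepts have joint configurations $c_1,\dots,c_\ell$.

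**Definition 2.1.** An *exact model* consists of a latent variable model, representations $f(x)\in\mathbb R^d$, unembeddings $g_y\in\mathbb R^d$ and biases $b_y\in\mathbb R$ such that, for all $x$ and $y$,
$$
p(y\mid x)=\sum_{i=1}^{\ell}p(y\mid c_i)\,p(c_i\mid x)=\frac{\exp(\langle f(x),g_y\rangle+b_y)}{\sum_{y'}\exp(\langle f(x),g_{y'}\rangle+b_{y'})}.\tag{1}
$$

Liu et al. (2025) take $b=0$. We place no condition on the posteriors $p(c\mid x)$.

**Token Profiles.** The *profile* of a token is $v_y=(p(y\mid c_i))_{i\le\ell}\in\mathbb R^\ell$. It is nonzero by (1). The following notion relates directions in representation space to profiles.

**Definition 2.2.** For $w\in\mathbb R^d$, call $\langle w,g_y\rangle$ the *level* of the token $y$. The vector $w$ is a *flag direction* if no token's profile lies in the span of the profiles of tokens of strictly lower level.

**Remark 2.3.** These spans grow strictly from each level to the next. So a flag direction has at most $\ell$ levels, and a token's level is determined by its profile. For example, suppose that each token is emitted under only one value of some binary concept. Then any direction whose levels depend only on that value is a flag direction.

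## 3 Theory: The Representation Space Splits

**Diversity Condition.** As in Liu et al. (2025), we assume throughout that the $g_y$ affinely span $\mathbb R^d$, with $d\ge1$. Then $p(\cdot\mid x)$ determines $f(x)$.

**Compatible Representations.** Let $W\subseteq\mathbb R^{\mathcal Y}$ be the span of the distributions $p(\cdot\mid c_i)$. Every $f(x)$ belongs to
$$
S=\{z\in\mathbb R^d:(e^{\langle z,g_y\rangle+b_y})_y\in W\}.
$$
Let $U$ be the span of all differences $z-z'$ with $z,z'$ in the same connected component of $S$. Put $k=\dim U$ and
$$
C(\ell,d)=2^{\ell(\ell-1)/2}\,(32\ell^2)^{\ell}\,(d+1)^{\ell-1}.
$$

**Theorem 3.1.** *In every exact model:*

* *(a) $S$ has at most $C(\ell,d)$ connected components. Hence the representations $f(x)$ lie in at most $C(\ell,d)$ translates of $U$.*
* *(b) The unembeddings $g_y$ lie in at most $\binom{\ell+k-1}{k}$ translates of $U^\perp$.*
* *(c) $U$ has a basis of flag directions.*

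**Remark 3.2.** The proof uses only that $\dim W\le\ell$ and $S\ne\emptyset$. It therefore applies to any positive matrix of rank at most $\ell$ whose entrywise logarithm has rank at most $d$.

**Remark 3.3.** Differentiating (1) along a curve in $S$ gives an equation that is *bilinear* in $v_y$ and $(1,g_y)$. Consequently, $\ell(d+1)$ tokens control all the others, which leads to (a). The tokens also lie on a linear section of a Segre variety, whose degree gives (b). Part (c) follows by approximating curves in $S$ with algebraic curves and examining their poles.

## 4 Theory → Insights: Classes, Invertibility and Directions

### 4.1 Exact Languages Are Class-Based

Define the class of a context by $I(x)=f(x)+U$, and the class of a token by $J(y)=g_y+U^\perp$.

**Corollary 4.1 (Classification).** *An exact model has at most $C(\ell,d)$ context classes and at most $\binom{\ell+d-1}{d}$ token classes, and*
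$$
p(y\mid x)=p\big(J(y)\mid x\big)\;p\big(y\mid J(y),I(x)\big).\tag{2}
$$
*There are a matrix $A$ and vectors $\beta_i$ such that*
$$
f(x)=A\,[\log p(J=j\mid x)]_j+\beta_{I(x)}.\tag{3}
$$
*Conversely, a positive language of the form (2), with $n_1$ context classes and $n_2$ token classes, satisfies (1) with $\ell\le n_1n_2$ and $d\le n_1+n_2$.*

**Understanding Invertibility.** The variable $c^*=(I(x),J(y))$ is a function of $(x,y)$, and by (2) it makes $x$ and $y$ conditionally independent. It is therefore a valid latent variable with invertibility error $\epsilon=0$, in the sense of Liu et al. (2025). The token itself is always such a variable, but it takes $V$ values. The number of values of $c^*$ is bounded in terms of $\ell$ and $d$ alone. So, up to a bounded enlargement of the latent space, allowing non-invertible generation adds no exactly predictable languages.

### 4.2 Linear Directions Are Forced

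Suppose that the model makes more than $C(\ell,d)$ distinct predictions. Then $U\neq0$ by part (a), so a nonzero flag direction $w$ exists by part (c). Steering by $w$ multiplies each next-token probability by one of at most $\ell$ factors, chosen according to the token's latent profile. Within a context class, all variation of the representation is a linear combination of such directions. This holds even when the representations stay bounded and the posteriors never concentrate.

## 5 Theory → Practice: Sharp Limits on the Vocabulary

We consider two general position conditions.

* **(P)** Every $\ell$ profiles are linearly independent.
* **(G)** Every $d+1$ unembeddings are affinely independent.

**Corollary 5.1 (Many contexts).** *Suppose that an exact model makes more than $C(\ell,d)$ distinct predictions. Then:*

| Additional hypothesis | Conclusion |
|---|---|
| Every nonzero linear functional of $f(x)$ takes more than $C(\ell,d)$ values | At most $\binom{\ell+d-1}{d}$ distinct unembeddings |
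| (P) | $V\le(\ell-1)(d+1)$ |
| (G) | $V\le\ell d$ |
| (P) and (G) | $V\le\ell+d-1$ |

In the last row, a head that is much narrower than its vocabulary needs almost one latent configuration per token.

**Corollary 5.2 (Many tokens).** *If (G) holds and $V>d\,C(\ell,d)$, an exact model makes at most $\binom{\ell+d-1}{d}$ distinct predictions.*

## 6 Evaluation on Explicit Languages

We show that all five bounds of Sec. 5 are attained, with $b=0$, for every $\ell\ge2$ and $d\ge1$. For $s>0$, put
$$\phi(s)=(\log(1+i/s))_{i=1}^d.$$
If $w\ne0$, the derivative of $\langle w,\phi(s)\rangle$ has at most $d-1$ positive zeros. So this function takes each value at most $d$ times.

**The Binomial Bounds.** For $\alpha\in\mathbb N^{d+1}$ with $\sum_i\alpha_i=\ell-1$, write $\bar\alpha=(\alpha_1,\dots,\alpha_d)$. There are $\binom{\ell+d-1}{d}$ such vectors, and
$$
e^{\langle\phi(s),\bar\alpha\rangle}=s^{1-\ell}\prod_{i=0}^d(s+i)^{\alpha_i}.
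$$
Expanding in powers of $s$ gives a nonnegative factorization with $\ell$ terms, which normalizes to a mixture. Take contexts $s=1,2,\dots$ and tokens $\alpha$. This attains the first row of Corollary 5.1, and hence Theorem 3.1(b).

Now take contexts $\alpha$ and tokens $s=1,\dots,V$. Condition (G) holds, so Corollary 5.2 is attained for large $V$. Moreover, for *any* nonzero subspace $U$, the tokens occupy at least $V/d$ translates of $U^\perp$. A splitting whose token bound is independent of $V$ must therefore use $U=0$. It then needs
$$\binom{\ell+d-1}{d}\ge\frac{(d+1)^{\ell-1}}{(\ell-1)!}$$
context classes. Thus the exponent of $d$ in Theorem 3.1(a) is optimal.

**The General Position Bounds.** It suffices to specify $g$, a space $W$ of dimension $\ell$, and a nonconstant arc in $S$. Indeed, choose positive distributions that form a basis of $W$ and whose simplex contains one distribution of the arc in its relative interior. Infinitely many nearby points of the arc then serve as contexts.

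* **(P).** The tokens are pairs $(i,j)$ with $0\le i\le d$ and $1\le j\le\ell-1$. Put $g_{(i,j)}=e_i$, where $e_0=0$. Let $W$ be spanned by the functions $1$ and $i$ together with $\ell-2$ generic vectors. Any $\ell$ tokens involve two values of $i$, so (P) holds. The arc is $\phi(s)$.
* **(G).** Choose $d$ generic unembeddings on each of the $\ell$ hyperplanes with first coordinate $1,\dots,\ell$. Let $W$ be spanned by the indicators of these $\ell$ groups. The arc is $te_1$.
* **Both.** The tokens are $t=1,\dots,\ell+d-1$. Let $W$ consist of the polynomials in $t$ of degree less than $\ell$, and put $g_t=(t^{\ell-1},\dots,t^{\ell+d-2})$. Generalized Vandermonde determinants give (P) and (G). The set $S$ is defined by $d-1$ equations whose differentials are independent at $0\in S$, so it is a curve near $0$.

## 7 Conclusion

A language can be both a finite concept mixture and a narrow softmax only by being class-based. The equation between the two therefore already forces an invertible latent description and, given enough distinct contexts, discrete linear directions. It remains open to find the true growth of $C(\ell,d)$ in $\ell$ for fixed $d$.

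# Appendix

## A Related Work

**Mixtures and Softmaxes.** Yang et al. (2018) and Ganea et al. (2019) use mixtures and nonlinearities to escape a narrow softmax. Zhao et al. (2026) compare output layers that act in probability space and in logit space. Theorem 3.1 instead describes everything the two model classes share. The closest classification is due to Nagaoka (2017), who shows that a manifold that is both a mixture family and an exponential family consists of mixtures with disjoint supports. We assume no manifold of contexts, and the examples of Sec. 6 fall outside his setting. An analytic relative is Umehara's (1987) theorem that flat and projective complex spaces share no Kähler submanifold. Class-based language models go back to Brown et al. (1992).

**Counting Solutions.** The idea of differentiating, treating exponents as unknowns and applying Bézout's theorem appears in Bombieri et al. (2001) and Evertse and Zannier (2004). The Wronskian estimates of the latter have the form $\binom{\ell+1}{2}^k$, whereas our bilinear equation gives the optimal $\binom{\ell+k-1}{k}$. Lemma C.1 adapts the method of Khovanskii (1991), in the Gale dual form of Bihan and Sottile (2007), to components of overdetermined systems. The reduction to $\ell(d+1)$ tokens is what removes the dependence on $V$.

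**Tropical Geometry.** The level vectors of flag directions lie in the Bergman fan of the profiles (Bergman, 1971; Ardila and Klivans, 2006). For integer unembeddings, Theorem 3.1(c) is a standard tropical fact. For real exponents we use Ax's theorem, as Zilber (2002) and Gallinaro (2023) do in studying whether exponential sums have solutions.

## B Limitations

Exactness is essential. Let $p(y\mid x)\propto1+s_xt_y$ with $s_x,t_y\in(0,1/2]$. Truncating the logarithmic series gives a softmax of width $d$ with logit error at most $4^{-d}$, however many contexts and tokens there are. Our results thus describe the idealization used in identifiability theory, and not trained networks.

The class bounds are informative only when $V$ is large compared with $\ell$ and $d$. At production widths, $\binom{\ell+d-1}{d}$ exceeds a single-token vocabulary already for $\ell=3$, although $y$ may equally be a block of tokens. We do not claim that the factor $2^{O(\ell^2)}$ is optimal. Finally, the classes and flags need not coincide with individual named concepts.

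## C Proof of Theorem 3.1

An *arc* is a real-analytic map on $[0,1]$. Besides Sard's theorem, we use three published results.

* **Arcs.** Two points in one component of a closed real-analytic subset of $\mathbb R^d$ are joined inside it by a finite chain of arcs. This follows because the set is a proper analytic image of a manifold (Bierstone and Milman, 1988, Theorem 5.1).
* **Bézout.** Intersect a projective variety $X$ with hypersurfaces of degrees $D_j$. The degrees of the irreducible components of the intersection sum to at most $\deg X\prod D_j$ (Fulton, 1998, §8.4). Also, $a+a'$ polynomials on $\mathbb C^a\times\mathbb C^{a'}$ of bidegrees at most $(nD_j,D_j)$ have at most $\binom{a+a'}{a}n^a\prod D_j$ isolated common zeros (Morgan and Sommese, 1987).
* **Ax (1971, Theorem 3).** Let $\mathcal M\subseteq\mathbb C^h$ be a connected complex submanifold on which no nontrivial rational combination of the coordinates $\xi_j$ is constant. Then the functions $\xi_j,e^{\xi_j}$ on $\mathcal M$ generate a field of transcendence degree at least $h+\dim\mathcal M$ over $\mathbb C$.

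Replace $v_y$ by $e^{-b_y}v_y$, rescale $W$ accordingly, and take coordinates in the span of the profiles. This changes neither $S$ nor the flag directions, and it can only lower $\ell$. Our bounds increase with $\ell$, so we may assume that $b=0$ and that the $v_y$ span $\mathbb R^\ell$. Then $z\in S$ exactly when some $u\in\mathbb R^\ell$ satisfies
$$
\langle u,v_y\rangle=e^{\langle z,g_y\rangle}\qquad(y\in\mathcal Y).\tag{4}
$$
This $u$ is unique and depends linearly on the exponentials.

For arcs $u(t)$ and $z(t)$, define the bilinear form
$$
B_t\big(v,(\gamma,g)\big)=\gamma\,\langle u'(t),v\rangle-\langle u(t),v\rangle\,\langle z'(t),g\rangle .
$$
Extend the inner products bilinearly to complex vectors. For all complex $v$ and $g$,
$$
\frac{d}{dt}\Big(\langle u,v\rangle e^{-\langle z,g\rangle}\Big)=e^{-\langle z,g\rangle}\,B_t\big(v,(1,g)\big).\tag{5}
$$

### C.1 Contexts: part (a)

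**Lemma C.1.** *Let $\lambda_1,\dots,\lambda_n$ be affine functions on $\mathbb R^m$, with $m\ge1$, such that $\Delta=\{u:\lambda_j(u)>0\text{ for all }j\}$ is nonempty and bounded. Put $q=m+1$. The common zero set $Z\subseteq\Delta$ of any family of real linear combinations of the $\log\lambda_j$ has at most $2^{q(q-1)/2}(32q)^qn^m$ components.*

*Proof.* **Step 1: $q$ equations suffice.** Let $\Psi$ be the span of the family. At a point of $\Delta\setminus Z$, the tuples in $\Psi^q$ that vanish there form a subspace of codimension $q>m$. By Sard's theorem, almost every tuple $(\psi_1,\dots,\psi_q)$ therefore has zero set exactly $Z$. Fix one.

**Step 2: components give critical points.** Put $\Pi=\prod\lambda_j$ and $\rho=1/\Pi$, a proper positive function on $\Delta$. Choose $N$ points in distinct components of $Z$, and let $R$ exceed $\rho$ at each of them. Set $\Phi=\sum\psi_i^2+\varepsilon\rho$.

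As $\varepsilon\downarrow0$, the compact sets $\{\Phi\le\varepsilon R\}$ decrease to $Z\cap\{\rho\le R\}$. A nested intersection of compact connected sets is connected. So for some $\varepsilon>0$, our points lie in distinct components of $\{\Phi<\varepsilon R\}$. Each of these is relatively compact, with $\Phi=\varepsilon R$ on its boundary. Hence each contains a local minimum of $\Phi-\langle a,u\rangle$ for every small $a$. Taking $a$ to be a regular value of $\nabla\Phi$ gives $N$ nondegenerate solutions of $\nabla\Phi=a$.

On $\Omega=\Delta\times\mathbb R^q\times\mathbb R$, with coordinates $(u,\theta,s)$, consider the $2q$ functions
$$
F_0=\rho+|\theta|^2+s^2,\qquad F_j=2\sum_i\theta_i\,\partial_j\psi_i+\varepsilon\,\partial_j\rho\quad(1\le j\le m),\qquad H_i=\psi_i-\theta_i\quad(1\le i\le q).
$$
For large $T$, the system $F_0=T$, $F_j=a_j$, $H_i=0$ has at least $N$ nondegenerate solutions. The function $F_0$ is proper on $\Omega$.

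**Step 3: Rolle's theorem.** For a smooth map $G:\Omega\to\mathbb R^{2q}$, let $\nu(G)$ be the supremum over all points of their number of nondegenerate preimages. Write $G=(G',G'')$, where $G''$ is one component and $G'$ includes $F_0$. We claim that
$$\nu(G)\le\nu(G',\mathcal J),$$
where $\mathcal J$ is the Jacobian determinant of $G$.

Finitely many nondegenerate preimages persist when the target moves slightly. We may thus assume that the target $(a',a'')$ is a regular value of $G$ and that $a'$ is a regular value of $G'$. The curve $G'=a'$ is compact, so it is a finite union of circles. On each circle, $\mathcal J$ is the derivative of $G''$ along a nonvanishing tangent field. Its sign therefore alternates at consecutive solutions of $G''=a''$. For a small regular value $\delta$ of $\mathcal J$ on the curve, a nondegenerate solution of $\mathcal J=\delta$ lies between each consecutive pair. This proves the claim.

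**Step 4: degrees.** Let $\mathcal R_D$ consist of the functions $Q/\Pi^D$, where $Q$ is a polynomial of degree at most $nD$ in $u$ and at most $D$ in $(\theta,s)$. Then $\mathcal R_D\mathcal R_{D'}\subseteq\mathcal R_{D+D'}$, and differentiation maps $\mathcal R_D$ into $\mathcal R_{D+1}$. Each $F_j$ lies in $\mathcal R_2$, and the partial derivatives of each $H_i$ lie in $\mathcal R_1$. So the first Jacobian lies in $\mathcal R_{4q}$.

Use Step 3 to replace $H_1,\dots,H_q$ in turn. Replacing some $H_i$ by a Jacobian in $\mathcal R_D$ changes a row with entries in $\mathcal R_1$ to a row with entries in $\mathcal R_{D+1}$. The next Jacobian therefore lies in $\mathcal R_{2D}$. The final system is rational, with $q$ indices equal to $2$ and the others equal to $4q,8q,\dots,2^{q-1}\cdot4q$. Clearing denominators and applying Bézout's bound on $\mathbb C^m\times\mathbb C^{q+1}$ gives
$$
N\le\binom{2q}{m}n^m\,2^q(4q)^q\,2^{q(q-1)/2}\le2^{q(q-1)/2}(32q)^qn^m.\qquad\square
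$$

*Proof of (a).* Choose $\mathcal Y_0\subseteq\mathcal Y$ so that the tensors $v_y\otimes(1,g_y)$ with $y\in\mathcal Y_0$ form a basis for the span of all these tensors. Then $n=|\mathcal Y_0|\le\ell(d+1)$. Contracting with the first coordinate of the second factor shows that the $v_y$ with $y\in\mathcal Y_0$ span $\mathbb R^\ell$. Contracting with a vector $u$ from (4) shows that the $(1,g_y)$ with $y\in\mathcal Y_0$ span $\mathbb R^{d+1}$.

Let $S_0\supseteq S$ be the set defined by imposing (4) only for $y\in\mathcal Y_0$. Along an arc in $S_0$, equation (5) gives $B_t(v_y,(1,g_y))=0$ for $y\in\mathcal Y_0$. By bilinearity, this holds for every token. Using (5) again, $\langle u,v_y\rangle e^{-\langle z,g_y\rangle}$ is constant along the arc for every token. So an arc in $S_0$ that meets $S$ stays in $S$, and $S$ is a union of components of $S_0$.

Now let $\Delta$ be the set of $u$ for which the numbers $\langle u,v_y\rangle$, $y\in\mathcal Y_0$, are positive and sum to one. It is a bounded, relatively open polytope of dimension $\ell-1$. Let $Z$ consist of those $u\in\Delta$ for which
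$$\log\langle u,v_y\rangle=z_0+\langle z,g_y\rangle\qquad(y\in\mathcal Y_0)$$
has a solution $(z_0,z)$. The solution is unique, and $u\mapsto z$ maps $Z$ continuously onto $S_0$. If $\ell=1$, then $Z$ is a point. Otherwise Lemma C.1 applies with $q=\ell$, and bounds the number of components by $C(\ell,d)$. $\square$

### C.2 Tokens: part (b)

Assume $k\ge1$, since the case $k=0$ is trivial. Let $\bar g_y$ be the orthogonal projection of $g_y$ onto $U$. Work in the complex variety $\mathbb P^{\ell-1}\times\mathbb P^k$, with coordinates $([v],[\gamma:g])$ and $g\in U\otimes\mathbb C$.

Let $\Sigma$ be the common zero set of the forms $B_t$, over all arcs in $S$ and all $t$. It is a linear section of the Segre variety, which has degree $\binom{\ell+k-1}{k}$. So $\Sigma$ has at most that many irreducible components. Since $z'(t)\in U$, equations (4) and (5) show that each token gives a point
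$$P_y=([v_y],[1:\bar g_y])\in\Sigma.$$

Let $\Sigma'$ be an irreducible component through $P_y$, and fix an arc in $S$. Integrating (5) gives, at every point of $\Sigma'$ with $\gamma\ne0$,
$$
\langle u(1),v\rangle=\langle u(0),v\rangle\,e^{\chi},\qquad\chi=\langle z(1)-z(0),g\rangle/\gamma .
$$
Both $\gamma$ and $\langle u(0),v\rangle$ are nonzero at $P_y$. Hence $\chi$ and $e^\chi$ are both rational functions on $\Sigma'$.

This forces $\chi$ to be constant. Otherwise, restrict it to an irreducible curve on which both functions are defined generically and $\chi$ is nonconstant. On the smooth projective model of that curve, $\chi$ has a pole. There $e^\chi$ has an essential singularity, which is impossible for a rational function.

The differences $z(1)-z(0)$ span $U$, so $g/\gamma$ is constant on $\Sigma'\cap\{\gamma\ne0\}$. Tokens with different projections $\bar g_y$ therefore lie on different components. $\square$

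### C.3 Directions: part (c)

Call $\omega\in\mathbb R^{\mathcal Y}$ *tied* if, for every nonzero $\kappa\in W^\perp$, the maximum of $\omega$ on the support of $\kappa$ is attained at least twice. The tied vectors form a closed cone. We have $\kappa\in W^\perp$ exactly when $\sum\kappa_yv_y=0$. So $w$ is a flag direction exactly when $(\langle w,g_y\rangle)_y$ is tied.

The map $w\mapsto(\langle w,g_y\rangle)_y$ is injective, and $U$ is spanned by differences along arcs in $S$. Part (c) therefore follows from the next lemma.

**Lemma C.2.** *Let $\zeta$ be an arc in $\mathbb R^{\mathcal Y}$ whose coordinatewise exponential lies in $W$. Then $L=\operatorname{span}\{\zeta(t)-\zeta(0)\}$ is spanned by tied vectors.*

*Proof.* Rescaling the coordinates of $W$ preserves supports, so assume $\zeta(0)=0$. Let the columns of an integer matrix $E$ form a basis of the smallest rational subspace containing $L$. Write $\zeta=E\xi$ with $\xi(t)\in\mathbb R^h$, and regard $L$ as a subspace of $\mathbb R^h$. By minimality, no nontrivial rational combination of the $\xi_j(t)$ is constant on any interval.

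Let $X\subseteq(\mathbb C^*)^h$ be the Zariski closure of the points $e^{\xi(t)}$, and put $m=\dim X$. It is irreducible because the arc is analytic. Writing $E_y$ for the rows of $E$, we have
$$
\sum_y\kappa_y\,\tau^{E_y}=0\qquad(\tau\in X,\ \kappa\in W^\perp).\tag{6}
$$
Fix a real linear functional $\lambda$ that does not vanish on $L$. It suffices to find $\omega\in L$ such that $E\omega$ is tied and $\lambda\omega\neq0$.

**Step 1: local coordinates.** Let $\mu_1,\dots,\mu_r$ be a basis of the real functionals vanishing on $L$. Let $r'$ be the generic rank on $X$ of the forms $\sum_j\mu_{ij}\,d\tau_j/\tau_j$. For all but finitely many $t_0$, the point $\tau^0=e^{\xi(t_0)}$ is smooth on $X$, these forms have rank $r'$ there, and $\lambda\xi'(t_0)\ne0$. Fix such a $t_0$.

By the constant rank theorem, the set $\{\xi\in L\otimes\mathbb C:e^\xi\in X\}$ is, near $\xi(t_0)$, a manifold of dimension $m-r'$. It contains a piece of the arc, so Ax's theorem applies to it. On this manifold, the coordinates have transcendence degree at most $h-r$, and their exponentials have transcendence degree at most $m$. Thus
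$$
h+(m-r')\le(h-r)+m,
$$
which gives $r'=r$.

The $\mu_i$ vanish on $\xi'(t_0)$ and $\lambda$ does not. So $\mu_1,\dots,\mu_r,\lambda$ are independent on the tangent space of $\log X$ at $\xi(t_0)$. Adding coordinate functionals gives a real $m\times h$ matrix $M$ such that $M\log\tau$ is a local coordinate system on $X$ at $\tau^0$. Order its rows so that the last is $\lambda$. The $\mu_i$ are then among the first $m-1$.

**Step 2: algebraic curves.** For each large integer $N$, choose an integer matrix $M^N$ whose entries are within $1$ of those of $NM$. Denote its rows by $M^N_i$. Below, $K_1$ and $K_2$ are positive constants independent of $N$.

Since $M^N/N\to M$, the map
$$\tau\mapsto N^{-1}M^N(\log\tau-\xi(t_0))$$
sends a neighborhood of $\tau^0$ in $X$ biholomorphically onto a ball about $0$ of radius independent of $N$. This ball contains at least $K_1N^m$ points of $(2\pi\sqrt{-1}/N)\mathbb Z^m$. We obtain at least $K_1N^m$ smooth points of $X$ at which the $m$ monomials $\tau^{M^N_i}$ are local coordinates and take the same values as at $\tau^0$.

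Impose only the first $m-1$ of these monomial equations on $X$. Each of our points lies on a component that is a curve, and the last monomial is nonconstant on that curve. After clearing denominators, the equations have degree $O(N)$. By Bézout's bound, these curves have total degree $O(N^{m-1})$.

Let $\Gamma$ be the disjoint union of their smooth projective models. For $P\in\Gamma$, put
$$\omega_P=(-\operatorname{ord}_P\tau_j)_j\in\mathbb Z^h.$$
On each curve, a coordinate function has at most as many zeros, and at most as many poles, as the degree of the curve. The last monomial takes one value at least $K_1N^m$ times on $\Gamma$, so it has at least that many poles, counted with multiplicity. Therefore
$$
\sum_P\|\omega_P\|_1\le K_2N^{m-1},\qquad\sum_P\max(M^N_m\omega_P,0)\ge K_1N^m.
$$
Some $P$ with $\omega_P\ne0$ consequently satisfies
$$N^{-1}M^N_m\omega_P\ge(K_1/K_2)\|\omega_P\|_1.$$
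The other monomials are constant on $\Gamma$, so $M^N_i\omega_P=0$ for $i<m$. In the vanishing sum (6), the largest pole order at $P$ must occur at least twice. Hence $E\omega_P$ is tied.

**Step 3: the limit.** Let $\omega$ be a subsequential limit of $\omega_P/\|\omega_P\|_1$ as $N\to\infty$. Then $E\omega$ is tied. Every $\mu_i\omega$ vanishes, so $\omega\in L$. Finally, $\lambda\omega\ge K_1/K_2>0$. $\square$

## D Proofs of the Corollaries

**Proof of Corollary 4.1.** The counts follow from Theorem 3.1. Decompose vectors along $U\oplus U^\perp$, so that
$$
\langle f(x),g_y\rangle=\langle f^\parallel(x),g^\parallel_y\rangle+\langle f^\perp(x),g^\perp_y\rangle .
$$
Here $g_y^\parallel$ depends only on $J(y)$, and $f^\perp(x)$ depends only on $I(x)$. Within one token class, the relative probabilities therefore depend on $x$ only through $I(x)$. This is (2).

Summing over the token class $j$ gives
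$$
\log p(J=j\mid x)=\langle f^\parallel(x),g_j^\parallel\rangle+\eta_{I(x),j}+\sigma(x)
$$
for some numbers $\eta_{i,j}$ and $\sigma(x)$. The $g_j^\parallel$ affinely span $U$. So there is a linear map $A$ that sends $[\langle z,g_j^\parallel\rangle+\sigma]_j$ to $z$ for all $z\in U$ and $\sigma\in\mathbb R$. Applying it gives (3).

Conversely, (2) is a mixture over the pairs $(i,j)$. Its logarithm is the sum of a matrix of rank at most $n_2$ and a matrix of rank at most $n_1$. $\square$

**Proof of Corollary 5.1.** In the first row, no nonzero vector is orthogonal to $U$, by Theorem 3.1(a). So $U=\mathbb R^d$, and part (b) gives the bound.

In the other rows $U\ne0$, so there is a nonzero flag direction. Under (G), each of its at most $\ell$ levels contains at most $d$ tokens, giving $V\le\ell d$. Under (P), at most $\ell-1$ tokens lie below the top level, since any $\ell$ profiles span $\mathbb R^\ell$. Under both conditions, $V\le(\ell-1)+d$.

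Now assume only (P), and suppose that $V\ge d(\ell-1)+\ell$. Take a basis of $U$ consisting of flag directions. Each basis vector puts at most $\ell-1$ tokens below its top level. Hence some $\ell$ tokens are at the top level of all of them, and these tokens have the same projection onto $U$.

Let $z,z'$ lie in one component of $S$. Their associated vectors in $W$ are proportional on these $\ell$ tokens, and so by (P) they are proportional everywhere. The Diversity Condition gives $z=z'$. Thus $U=0$, a contradiction. $\square$

**Proof of Corollary 5.2.** Take a finite set $\mathcal X'$ of at least two contexts with distinct representations, and fix $x_0\in\mathcal X'$. Let $D$ be the span of the differences $f(x)-f(x_0)$ for $x\in\mathcal X'$. The matrix
$$\big(e^{\langle g_y,\,f(x)-f(x_0)\rangle}\big)_{y\in\mathcal Y,\ x\in\mathcal X'}$$
is obtained from $p(y\mid x)$ by rescaling rows and columns, so it has rank at most $\ell$.

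By Remark 3.2, we may apply Theorem 3.1 inside $D$ with the roles of contexts and tokens exchanged. Let $U'\subseteq D$ be the resulting subspace. If $U'\ne D$, choose a nonzero $w\in D$ orthogonal to $U'$. By part (a), $\langle w,g_y\rangle$ takes at most $C(\ell,d)$ values, and by (G) it takes each at most $d$ times. This contradicts $V>d\,C(\ell,d)$. Hence $U'=D$, and part (b) gives $|\mathcal X'|\le\binom{\ell+d-1}{d}$. $\square$
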